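# Auxiliary ODEs for relaxing parametric ODEs: exact conditions and, for Lipschitz dynamics, convergence to the envelopes

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Scott, Chachuat and Barton gave sufficient conditions for an auxiliary system of ordinary differential equations (ODEs) to yield convex and concave relaxations of the solutions of parametric ODEs. Their theorem is strengthened here in two ways.

First, under the same regularity assumptions, weaker conditions are shown to be necessary and sufficient for the auxiliary system to propagate every pair of continuous relaxations from every starting time.

Second, auxiliary systems are constructed whose solutions approach the convex and concave envelopes without any partitioning of the parameter set. Consider bounded Lipschitz dynamics with $n_x$ states and $m$ controls in a fixed interval, the controls being measurable or constant on each of any number of equal stages. Then $2n_x+O(\varepsilon^{-m-1})$ auxiliary states give relaxations within $\varepsilon$ of the envelopes at every time and every control. The right-hand sides are evaluated through convex programs whose size is bounded independently of the number of stages, and is polynomial in $1/\varepsilon$ for fixed $m$ and $n_x$. For a bilinear example with measurable controls, every auxiliary system that reads only the current control value needs $\Omega(\varepsilon^{-1/2})$ states.

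**KEY WORDS:** Convex envelopes; State relaxations; Optimal control; Global optimization; Ordinary differential equations

## 1. INTRODUCTION

This article determines which auxiliary ODEs propagate convex and concave relaxations of the solutions of parametric ODEs, and how close such relaxations can come to the best possible ones, the convex and concave envelopes.

Both questions arise in deterministic global dynamic optimization, where relaxations supply the lower bounds for branch-and-bound. Any gap between a relaxation and the envelope has to be removed by additional branching. This is especially costly after control parametrization, since the number of parameters grows with the number of stages.

Scott, Chachuat and Barton [1, Theorem 4.1] proved that a class of auxiliary systems, called C-systems, yields valid relaxations. Scott and Barton [2] obtained tighter relaxations from sufficient conditions based on differential inequalities, and Ye and Scott [4] removed the switching from that method. Song and Khan [3] tightened the relaxations further by embedding convex programs in the right-hand sides. Control functions, raised as a question at the end of [1], were treated in [5]. All of these systems have $2n_x$ states besides the state bounds. They become accurate as the parameter interval shrinks (see [6] for rates), but on a fixed interval they can remain at a positive distance from the envelopes, even with exact state bounds and the envelopes of the right-hand side (§6). Methods based on second-order sensitivities [7] or Taylor models [8] grow in size with the number of parameters, and also do not guarantee convergence to the envelopes on a fixed interval.

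The results below are, to the best of our knowledge, new.

- Theorem 4.1 replaces the sufficient conditions of [1, 2] by weaker *contact conditions*. For continuous auxiliary right-hand sides that are Lipschitz in the states, these are also necessary if the system is to work from all starting times and all continuous starting relaxations.
- Theorem 4.2 constructs, for bounded Lipschitz dynamics and equal stages or measurable controls, auxiliary systems that come within any prescribed distance of the envelopes. Their size is bounded independently of the number of stages. For smooth dynamics, Corollary 4.1 gives distance $\varepsilon r^2$ on intervals of width $r$, with size bounded independently of $r$.
- Theorem 4.3 shows that the number of states must grow polynomially with the accuracy if the system reads only the current control value and the stages are sufficiently numerous.

Two difficulties lie behind Theorem 4.2. The envelope is not determined by local averages of the control, even for control-affine dynamics; it depends on the distribution of the control values, as formula (7) shows. Moreover, recording that distribution in a histogram destroys convexity. We record finitely many trigonometric moments instead, in a way that permits convexity to be restored exactly.

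Several related ideas are used. Theorem 4.1 is an invariance theorem for convex sets in the spirit of Volkmann [9], and convex dependence on initial data is studied in [10]. The programs in §5 draw on relaxed controls [11], Markov chain approximations [12] and occupation measures [13]. The elementary case in §5.1 is akin to the linear programs of [14]. Houska and Chachuat [15] bound the cost of global optimization independently of the number of variables, but approximate optimal values rather than envelopes. Smoothing by a positive kernel followed by a small convex correction is a device from shape-preserving approximation [16, 17]. The use of the Borsuk–Ulam theorem follows [18].

Sections 2 and 3 fix notation and assumptions. Section 4 states the main results. Section 5 gives the construction that proves Theorem 4.2, and §6 works through an example.

## 2. PRELIMINARIES

The Euclidean norm is written $|\cdot|$. Inequalities, convexity and envelopes of vector functions are understood componentwise.

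**Definition 2.1.** Let $g$ be a bounded real function on a convex set. A *convex relaxation* of $g$ is a convex function below $g$, and a *concave relaxation* is a concave function above $g$. The *convex envelope* $g^{cv}$ is the largest convex relaxation, and the *concave envelope* is $g^{cc}=-(-g)^{cv}$.

Two consequences are used repeatedly. If $|g-\tilde g|\le\delta$ everywhere, then $|g^{cv}-\tilde g^{cv}|\le\delta$. If $q$ is a random point with finitely many values, then $g^{cv}(\mathbb Eq)\le\mathbb Eg(q)$.

The next result combines Theorem 10.2 and Corollaries 17.1.5 and 17.2.1 of [19].

**Theorem 2.1.** *If $g$ is continuous on a compact interval $P\subset\mathbb R^{n_p}$, then so is $g^{cv}$. Moreover, $g^{cv}(p)$ is the minimum of $\sum_j\lambda_jg(p_j)$ over all representations of $p$ as a convex combination $\sum_j\lambda_jp_j$ of $n_p+1$ points of $P$.*

## 3. PROBLEM STATEMENT

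The first problem is that of [1].

**Definition 3.1.** Let $I=[t_0,t_f]$, let $P\subset\mathbb R^{n_p}$ be a compact interval, and let $D\subset\mathbb R^{n_x}$ be open. For $f:I\times P\times D\to\mathbb R^{n_x}$ and $x_0:P\to D$, consider

$$\dot x(t,p)=f(t,p,x(t,p)),\qquad x(t_0,p)=x_0(p).\tag{1}$$

**Assumption 3.1.** The functions $f$ and $x_0$ are continuous, and (1) has a unique solution, which is continuous on $I\times P$.

The second problem makes the stages of a control parametrization explicit. Time and controls are scaled to unit intervals.

**Definition 3.2.** Let $m\ge1$. For an integer $N\ge1$, stage $0$ is $\{0\}$ and stage $j$ is $((j-1)/N,j/N]$, $1\le j\le N$. Let $\mathcal P_N$ be the set of functions $p:[0,1]\to[0,1]^m$ that are constant on each stage, and let $\mathcal P_\infty$ be the set of all Borel functions $[0,1]\to[0,1]^m$. Put
$$\|p\|=\|p(0)\|_1+\int_0^1\|p(s)\|_1\,ds.$$
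For $p\in\mathcal P_N$, consider

$$\dot x(t,p)=F(t,w(t),p(t),x(t,p))\ \text{ a.e.},\qquad x(0,p)=x_0(p(0)).\tag{2}$$

Here $w:[0,1]\to[0,1]^\ell$, $\ell\ge0$, is a known step function, constant on each stage if $N<\infty$.

**Assumption 3.2.** There are $L,M\ge1$ such that $|F|\le M$, $|x_0(v)-x_0(v')|\le L\|v-v'\|_1$, and
$$|F(t,w,v,z)-F(t',w',v',z')|\le L\big(|t-t'|+\|w-w'\|_1+\|v-v'\|_1+|z-z'|\big)$$
for all arguments, with $z,z'\in\mathbb R^{n_x}$.

**Remark 3.1.** It suffices that these bounds hold for $z$ in a closed convex set containing all trajectories, since $F$ may be composed with the projection onto that set. Time-invariant parameters can be appended to the state and initialized by $p(0)$. Thus (2) includes (1), for bounded Lipschitz data, with $m=n_p$. The basic case is $\ell=0$; the signal $w$ serves to describe control bounds that differ between stages.

**Definition 3.3.** Continuous functions $c,C$ are *state relaxations* for (1) or (2) if, for each $t$, $c(t,\cdot)$ is a convex and $C(t,\cdot)$ a concave relaxation of $x(t,\cdot)$. The envelopes of $x(t,\cdot)$, on $P$ or $\mathcal P_N$ respectively, are written $x^{cv}(t,\cdot)$ and $x^{cc}(t,\cdot)$.

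## 4. THEORETICAL DEVELOPMENT

For problem (1), consider the auxiliary system

$$\dot c=u(t,p,c,C),\qquad \dot C=o(t,p,c,C),\tag{3}$$

with the regularity required in [1].

**Assumption 4.1.** The functions $u,o$ are continuous on $I\times P\times\mathbb R^{n_x}\times\mathbb R^{n_x}$, and globally Lipschitz in the last two arguments, uniformly on $I\times P$.

Let $\mathcal R(t)$ be the set of pairs $(\phi,\psi)$ of continuous convex and concave relaxations of $x(t,\cdot)$ on $P$.

**Definition 4.1.** System (3) satisfies the *contact conditions* if the following hold for all $t\in[t_0,t_f)$, all $(\phi,\psi)\in\mathcal R(t)$ and all $i$, where $U(p)=u(t,p,\phi(p),\psi(p))$ and $O(p)=o(t,p,\phi(p),\psi(p))$.

1. $U_i(p)\le\dot x_i(t,p)$ wherever $\phi_i(p)=x_i(t,p)$, and $O_i(p)\ge\dot x_i(t,p)$ wherever $\psi_i(p)=x_i(t,p)$.
2. $U_i$ is convex on every segment on which $\phi_i$ is affine, and $O_i$ is concave on every segment on which $\psi_i$ is affine.

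**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, the following are equivalent.*

*(a) System (3) satisfies the contact conditions.*

*(b) For every $\tau\in[t_0,t_f)$, every solution of (3) with $(c,C)(\tau,\cdot)\in\mathcal R(\tau)$ satisfies $(c,C)(t,\cdot)\in\mathcal R(t)$ for all $t\in[\tau,t_f]$.*

*Proof.* Assume (b), and start (3) from $(\phi,\psi)\in\mathcal R(\tau)$. If $\phi_i(p)=x_i(\tau,p)$, then $c_i(\cdot,p)-x_i(\cdot,p)$ is nonpositive and vanishes at $\tau$. Its right derivative there is nonpositive, which is Condition 1 for $U_i$. If $\phi_i$ is affine between $p_1$ and $p_2$, the same argument applied to
$$c_i(\cdot,\lambda p_1+(1-\lambda)p_2)-\lambda c_i(\cdot,p_1)-(1-\lambda)c_i(\cdot,p_2)$$
gives Condition 2. The conditions on $O_i$ follow by symmetry.

Now assume (a). Put $y=(c,-C)$ and $\xi=(x,-x)$, and write (3) as $\dot y=g(t,p,y)$. Let $L_g$ be a Lipschitz constant of $g$ in the maximum norm. We must show that each $y_i(t,\cdot)$ is convex and below $\xi_i(t,\cdot)$. Define

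$$e(t)=\max\ \frac{y_i\big(t,\sum_j\lambda_jp_j\big)-\sum_j\lambda_j\big[\theta_jy_i(t,p_j)+(1-\theta_j)\xi_i(t,p_j)\big]}{1+\sum_j\lambda_j\theta_j}.\tag{4}$$

The maximum is over $i$, points $p_0,\dots,p_{n_p}\in P$, convex weights $\lambda_j$, and $\theta_j\in\{0,1\}$. Equal points with all $\theta_j=1$ show that $e\ge0$. The desired properties hold at $t$ exactly when $e(t)=0$, so $e(\tau)=0$.

The quotients in (4) have uniformly bounded time derivatives, so $e$ is Lipschitz. Fix an interior time at which $e$ is differentiable, and suppress it from the notation. There, $\dot e$ equals the derivative of any maximizing quotient.

Let $\phi_i$ be the convex envelope of $\min(y_i+e,\xi_i)$. By Theorem 2.1 and (4), $\phi_i$ is continuous and

$$y_i-e\le\phi_i\le\min(y_i+e,\xi_i).\tag{5}$$

The contact conditions therefore apply to $G(p)=g(t,p,\phi(p))$, and $|G_i-\dot y_i|\le L_ge$ on $P$.

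Take a maximizer in (4), discard zero weights, and set $p=\sum_j\lambda_jp_j$. By (5) and convexity,
$$y_i(p)-e\le\phi_i(p)\le\sum_j\lambda_j\phi_i(p_j)\le\sum_j\lambda_j\big[\theta_j(y_i(p_j)+e)+(1-\theta_j)\xi_i(p_j)\big]=y_i(p)-e.$$
Equality holds throughout. Hence $\phi_i(p_j)=\xi_i(p_j)$ whenever $\theta_j=0$. Also, equality in Jensen's inequality with positive weights makes $\phi_i$ affine on the convex hull of the $p_j$. Conditions 2 and 1 now give
$$G_i(p)\le\sum_j\lambda_jG_i(p_j)\le\sum_j\lambda_j\big[\theta_jG_i(p_j)+(1-\theta_j)\dot\xi_i(p_j)\big].$$
Replacing $G_i$ by $\dot y_i$ in the outer expressions costs at most $L_ge\,(1+\sum_j\lambda_j\theta_j)$. Thus $\dot e\le L_ge$ almost everywhere, and Gronwall's inequality gives $e\equiv0$. ∎

**Remark 4.1.** In a C-system, $U$ and $O$ are relaxations of $\dot x(t,\cdot)$ on all of $P$. Hence Theorem 4.1 contains Theorem 4.1 of [1]. The convexity condition of [2, 3] is imposed on triples of arguments whether or not they lie on a common relaxation, and it is strictly stronger than Condition 2.

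For example, take $x\equiv0$, $P=[-1,1]$, $o=0$ and
$$u=8(p^2-1)-(1-p^2)^2\exp(\min(c,0)).$$
This is strictly concave in $c<0$ at $p=0$, so it violates that condition. Condition 1 holds because $u\le0$. If a convex $\phi\le0$ is affine with slope $b$ near $p$, then $(1-p^2)|b|\le2s$, where $s=|\phi(p)|$. Consequently $U''\ge16-(8+16s+4s^2)e^{-s}\ge0$, and Condition 2 holds.

### 4.1. Convergence properties

We turn to problem (2). A right-hand side with access to the whole control could simply contain the envelope. The following definition excludes this, and reflects how existing methods use the control.

**Definition 4.2.** A *causal auxiliary system* is a finite system
$$\dot y=g(t,p(t),y),\qquad y(0)=y_0(p(0)),$$
where $y_0$ is Lipschitz, $g$ is measurable in $t$ and Lipschitz in its other arguments uniformly in $t$, and $g(\cdot,0,0)$ is bounded. It *yields* $c$ and $C$ if these are among the components of $y$.

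From here on, $K$ denotes constants depending only on $m,\ell,L,M$. In particular, they do not depend on $N$ or $n_x$.

**Theorem 4.2.** *Let Assumption 3.2 hold and let $1\le N\le\infty$. For every integer $n\ge2$, there is a causal auxiliary system with at most $2n_x+Kn^{m+\ell+1}$ states which yields state relaxations for (2) satisfying*
$$0\le x_i^{cv}(t,p)-c_i(t,p)\le\frac Kn,\qquad 0\le C_i(t,p)-x_i^{cc}(t,p)\le\frac Kn$$
*for all $i$ and all $(t,p)\in[0,1]\times\mathcal P_N$.*

The proof occupies §§5.1–5.4, and the cost of evaluating the right-hand side is bounded in §5.5. On the small intervals produced by branching, the error can be made an arbitrarily small multiple of the squared width.

**Corollary 4.1.** *Let $\ell=0$. Suppose that $F$ and $x_0$ are $C^3$, and that $F$ and the derivatives of $F$ and $x_0$ of orders one to three are bounded by $M$ in Euclidean operator norm. Let $p^L<p^U$ be step functions in $\mathcal P_N$ with all entries of $p^U-p^L$ at most $r\le1$. For every $n\ge2$, a causal auxiliary system with at most $4n_x+Kn^{3m+1}$ states yields state relaxations on $\{p\in\mathcal P_N:p^L\le p\le p^U\}$ that are everywhere within $Kr^2/n$ of the envelopes on that set. Here $K$ depends only on $m$ and $M$.*

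*Proof.* Put $\rho=(p^U-p^L)/r$ and write $p=p^L+rv$, where $v$ is the componentwise product of $\rho$ and $q\in\mathcal P_N$. Let $\hat x=x(\cdot,p^L)$. Define $\xi$ by
$$\dot\xi=F_z(t,p^L,\hat x)\xi+F_v(t,p^L,\hat x)v,\qquad \xi(0)=Dx_0(p^L(0))v(0),$$
and define $\eta$ by $x=\hat x+r\xi+r^2\eta$. With $d=(v,\xi+r\eta)$, Taylor's formula gives
$$\dot\eta=F_z(t,p^L,\hat x)\eta+\int_0^1(1-\theta)\,D^2F\big(t,(p^L,\hat x)+\theta rd\big)[d,d]\,d\theta,$$
where $D^2F$ is taken in the control and state. The value $\eta(0)$ is the corresponding remainder for $x_0$.

Gronwall's inequality bounds $\xi$, then $\xi+r\eta=(x-\hat x)/r$, and then $\eta$, independently of $r$. By Remark 3.1, the system for $(\hat x,\xi,\eta)$, with control $q$ and signal $w=(p^L,\rho)$, satisfies Assumption 3.2 with $\ell=2m$ and constants depending only on $m$ and $M$.

Apply Theorem 4.2 to this system. Its construction treats the components separately, so we may keep only the relaxations $c^\eta,C^\eta$ of $\eta$. Since $\hat x+r\xi$ is affine in $p$, we have $x^{cv}=\hat x+r\xi+r^2\eta^{cv}$, and likewise for $x^{cc}$. Adjoin the states $\hat x,\xi$ and change variables to $c=\hat x+r\xi+r^2c^\eta$ and $C=\hat x+r\xi+r^2C^\eta$. ∎

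The additional states cannot be dispensed with. Consider, with $m=1$,

$$\dot x_1=p(t),\qquad\dot x_2=-2x_1p(t),\qquad x(0)=0.\tag{6}$$

**Theorem 4.3.** *Suppose that a causal auxiliary system with $n_y$ states yields a function $c_2$ with $0\le x_2^{cv}(1,\cdot)-c_2(1,\cdot)\le\varepsilon$ on $\mathcal P_N$ for (6). If $N=\infty$ or $N$ is a multiple of $4(n_y+1)$, then*
$$\varepsilon\ge\frac1{16(n_y+1)^2}.$$

*Proof.* Here $x_2(t,p)=-(\int_0^tp)^2$. For step controls,

$$x_2^{cv}(t,p)=-\int_0^t\!\!\int_0^t\min(p(s),p(s'))\,ds\,ds'.\tag{7}$$

This follows by the level-set argument of Lovász [20]. The right side is convex, and lies below $x_2$ because $\min(a,b)\ge ab$ on $[0,1]^2$. Conversely, for $\theta$ uniform on $(0,1)$, the control $\mathbf 1\{p>\theta\}$ has mean $p$, and the mean of $x_2$ at this control is the right side of (7).

Let $k=n_y+1$ and $\theta_j=(2j-1)/(2k)$, $1\le j\le k$. Divide $(0,1/2]$ into $2k$ equal intervals. For $\zeta\in[-1,1]^k$ and $\theta\in[0,1]$, let $p_{\zeta,\theta}$ take the values $\theta_j\pm(1+\zeta_j)/(4k)$ on the $j$th pair of intervals, the value $\theta$ on $(1/2,1]$, and the value $0$ at time $0$. By (7),

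$$x_2^{cv}(1,p_{\zeta,\theta_j})-x_2^{cv}(1,p_{\zeta,0})=-\frac{\theta_j}4-\int_0^{1/2}\min(p_{\zeta,0}(s),\theta_j)\,ds=\alpha_j+\frac{\zeta_j}{16k^2},\tag{8}$$

where $\alpha_j$ does not depend on $\zeta$.

The auxiliary state at time $1/2$ is a continuous function of $\zeta$ with values in $\mathbb R^{k-1}$. By the Borsuk–Ulam theorem, it agrees at some pair $\pm\zeta$ with $\|\zeta\|_\infty=1$. Hence $c_2(1,p_{\zeta,\theta})=c_2(1,p_{-\zeta,\theta})$ for every $\theta$, and the envelopes at these two controls differ by at most $\varepsilon$. Choose $j$ with $|\zeta_j|=1$. Subtracting (8) at $\zeta$ and at $-\zeta$ gives $1/(8k^2)\le2\varepsilon$. ∎

## 5. COMPUTING STATE RELAXATIONS

Fix a component $i$, and put
$$h=1/n,\qquad G=\{0,h,\dots,1\}^m,\qquad\Lambda=Le^L.$$
We first construct a function $\Gamma(t,p)$ that is convex in $p$, lies within $Kh$ of $x_i^{cv}$, and can be read from few states.

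Every $a\in[0,1]^m$ is the mean of its multilinear *interpolation weights*. These form a probability distribution on points $v\in G$ with $\|v-a\|_1\le mh$.

The construction uses a graph with a root, finite node layers $S_0,S_1,\dots\subset\mathbb R^{n_x}$, and edge layers $E_0,E_1,\dots$. An edge $e$ has tail $e^-$ and head $e^+$. We take $S_0=x_0(G)$. For each $v\in G$, the layer $E_0$ has one edge, with label $v_e=v$, from the root to $x_0(v)$. For $j\ge1$, the edges of $E_j$ lead from $S_{j-1}$ to $S_j$.

A *flow of depth $k$* assigns numbers $\mu_e\ge0$ to $E_0,\dots,E_k$, has total one on $E_0$, and is conserved at the nodes of $S_0,\dots,S_{k-1}$. Flows are exactly the edge probabilities of random paths from the root. To obtain such a path, leave each node with probabilities proportional to $\mu$.

### 5.1. Few stages

Suppose that $N<n^2$. For $1\le j\le N$, let $E_j$ have one edge with tail $z$ and label $v$ for each $(z,v)\in S_{j-1}\times G$. Let $z_e(\cdot)$ solve the ODE in (2) on stage $j$, starting from $z$ with control $v$. Choose $S_j$ as a maximal subset of the end points $z_e(j/N)$ with mutual distances greater than $h^3$, and choose $e^+\in S_j$ within $h^3$ of $z_e(j/N)$. For $e\in E_0$, put $z_e(0)=e^+$.

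Let $p_j$ be the value of $p$ on stage $j$. For $t$ in stage $k$, minimize over flows of depth $k$ to define

$$\Gamma(t,p)=\min_\mu\ \sum_{e\in E_k}\mu_ez_{e,i}(t)+\Lambda\sum_{j=0}^k\Big\|p_j-\sum_{e\in E_j}\mu_ev_e\Big\|_1.\tag{9}$$

**Lemma 5.1.** *The function (9) is convex and Lipschitz in $(p_0,\dots,p_k)$, and $|\Gamma-x_i^{cv}|\le Kh$.*

*Proof.* The objective is jointly convex and uniformly Lipschitz in $p$, and the feasible set is convex and independent of $p$. This gives the first claim.

The labels of a path define a control $q$ on stages $0,\dots,k$. Extend it by $p$ on the later stages. If $e$ is the last edge, Gronwall's inequality gives $|z_e(t)-x(t,q)|\le e^LNh^3\le e^Lh$.

Draw the labels from the interpolation weights of $p_0,\dots,p_k$. The resulting flow has zero penalty, so $\Gamma\le x_i+Kh$. By convexity, $\Gamma\le x_i^{cv}+Kh$.

Conversely, any flow gives a random control $q$, and its objective value is at least
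$$\mathbb Ex_i(t,q)-Kh+\Lambda\|p-\mathbb Eq\|.$$
By Lemma A.1, this is at least $x_i^{cv}(t,p)-Kh$. ∎

The value $p_0$ is stored as a constant state. Each later $p_j$ is stored by integrating $Np(t)$ over stage $j$. Thus $\Gamma$ is a Lipschitz function of the current control value and at most $mn^2$ states.

### 5.2. Many stages

Suppose now that $n^2\le N\le\infty$. Let $t_j=jh$, and call $W_j=(t_{j-1},t_j]$ a *window*. Round $w$ down to multiples of $h$ to obtain $\tilde w$. A *cell* is a level set of $\tilde w$ within one window, so there are at most $n(n+1)^\ell$ cells. For $s\in W_j$, put
$$\tilde F(s,v,z)=F(t_j,\tilde w(s),v,z).$$
This is constant in $s$ on each cell, and differs from $F(s,w(s),v,z)$ by at most $Kh$.

Choose finite sets $S_1,\dots,S_n$ with the following property; §5.5 gives two choices.

> **(N)** For each $z\in S_{j-1}$, every point of $z+h\operatorname{conv}\{\tilde F(s,v,z):s\in W_j,\ v\in G\}$ is within $h^2$ of $S_j$.

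Let $E_j=S_{j-1}\times S_j$, and let $\Omega=(0,1)^m$ carry Lebesgue measure. A *plan of depth $k$* is a flow $\mu$ of depth $k$, together with measurable functions $a_{e,v}\ge0$ on $W_j\times\Omega$ for $1\le j\le k$, $e\in E_j$ and $v\in G$, such that

$$\sum_va_{e,v}=\mu_e\ \text{ a.e.},\qquad\Big|\mu_e(e^+-e^-)-\int_{W_j\times\Omega}\sum_va_{e,v}\tilde F(s,v,e^-)\Big|\le\mu_eh^2.\tag{10}$$

For $p_0\in[0,1]^m$ and bounded measurable $Z:(0,t_k]\times\Omega\to\mathbb R^m$, let $\Phi_k(p_0,Z)$ be the infimum over plans of

$$\sum_{e\in E_k}\mu_ee_i^++\Lambda\Big\|p_0-\sum_{e\in E_0}\mu_ev_e\Big\|_1+\Lambda\sum_{j=1}^k\int_{W_j\times\Omega}\Big\|Z-\sum_{e\in E_j,\,v\in G}a_{e,v}v\Big\|_1.\tag{11}$$

A control is regarded as a function $Z$ that does not depend on $\omega\in\Omega$.

**Lemma 5.2.** *For $0\le k\le n$:*

*(a) $\Phi_k$ is convex, and $\Lambda$-Lipschitz for the norm $\|p_0\|_1+\int\|Z\|_1$.*

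*(b) $\Phi_k$ depends on $Z$ only through the image measures $\nu_A$ of $A\times\Omega$ under $Z$, where $A$ ranges over the cells in $(0,t_k]$.*

*(c) $|\Phi_k(p(0),p)-x_i^{cv}(t_k,p)|\le Kh$ for all $p\in\mathcal P_N$.*

*Proof.* (a) The plans form a convex set independent of $(p_0,Z)$, and it is nonempty by (N). The objective is jointly convex, bounded below, and has the stated Lipschitz constant.

(b) Replace each $a_{e,v}$ by its conditional expectation given the cell and the value of $Z$. This preserves (10), because $\tilde F$ is constant on cells. By Jensen's inequality it does not increase (11). We may therefore restrict to $a_{e,v}$ that are Borel functions of $Z$ on each cell. All integrals are then integrals against the $\nu_A$.

(c) We begin with an error estimate. Let $z_0,\dots,z_k$ be the nodes of a path, and let $b_v(s)$ be probability weights on $G$ with

$$\Big|z_j-z_{j-1}-\int_{W_j}\sum_vb_v(s)\tilde F(s,v,z_{j-1})\,ds\Big|\le h^2.\tag{12}$$

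Put $z(s)=z_{j-1}$ on $W_j$. For a control $q$, set $d_j=|x(t_j,q)-z_j|$ and
$$R_j=\int_0^{t_j}\Big[\tilde F(s,q(s),z(s))-\sum_vb_v(s)\tilde F(s,v,z(s))\Big]ds.$$
On $W_j$ we have $|x(s,q)-z(s)|\le d_{j-1}+Mh$. Comparing the sum of the increments in (12) with the integral form of (2) gives

$$d_j\le d_0+|R_j|+Kh+Lh\sum_{r<j}d_r.\tag{13}$$

*Upper bound.* Take $q=p$, and let $b(s)$ be the interpolation weights of $p(s)$. Start with an edge of $E_0$ whose label is nearest to $p(0)$, and use (N) to continue the path so that (12) holds. The path and the weights define a plan whose penalty terms total at most $\Lambda mh$. Since $d_0$ and $|R_j|$ are at most $Lmh$, (13) and the discrete Gronwall inequality give $d_k\le Kh$. Thus $\Phi_k(p(0),p)\le x_i(t_k,p)+Kh$ for every $p$. By (a), $x_i$ may be replaced by $x_i^{cv}$.

*Lower bound.* First let $N<\infty$, and take any plan. Averaging over $\omega$, we may assume that the $a_{e,v}$ depend only on $s$.

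Draw a random path from $\mu$. On each window up to $t_k$, put $b_v=a_{e,v}/\mu_e$, where $e$ is the edge used there. Then (12) holds. After $t_k$, let $b(s)$ be the interpolation weights of $p(s)$.

Now draw a control $q\in\mathcal P_N$. Let $q(0)$ be the label of the first edge. Given the path, choose the values on stages $1,\dots,N$ independently, taking $v$ with probability equal to the average of $b_v$ over the stage.

Put $\bar p(0)=\mathbb Eq(0)$ and $\bar p(s)=\mathbb E\sum_vb_v(s)v$ for $s>0$. The penalty terms of the plan sum to $\Lambda\|p-\bar p\|$. Moreover, $\mathbb Eq$ is the stagewise average of $\bar p$. As $p$ is constant on stages,

$$\|p-\mathbb Eq\|\le\|p-\bar p\|.\tag{14}$$

Given the path, $R_j$ is a sum of independent vectors, one per stage, each of norm at most $2M/N$. A stage contained in one cell contributes a vector of mean zero, and at most $n$ stages are not contained in one cell. Hence
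$$\mathbb E|R_j|\le\frac{2M}{\sqrt N}+\frac{2Mn}N\le4Mh.$$
Here $d_0=0$, so taking expectations in (13) gives $\mathbb Ed_k\le Kh$. By Lemma A.1 and (14),
$$x_i^{cv}(t_k,p)\le\mathbb Ex_i(t_k,q)+\Lambda\|p-\mathbb Eq\|\le\sum_{e\in E_k}\mu_ee_i^++\Lambda\|p-\bar p\|+Kh.$$
The right side is (11) plus $Kh$, as required.

For $N=\infty$, draw $q$ on $N'$ equal stages and let $N'\to\infty$. The number of stages not contained in one cell remains bounded, so the estimate for $R_j$ holds for large $N'$. Also $\|\mathbb Eq-\bar p\|\to0$, which replaces (14). ∎

### 5.3. Reduction to finitely many states

We remain in the case $N\ge n^2$. By Lemma 5.2(b), it suffices to record the distribution of the control on each cell. We smooth these distributions so that they lie in a finite-dimensional space.

Let $T$, $\kappa$ and $K_0$ be given by Lemma A.2, and set
$$Z_p(s,\omega)=\big(T(p_1(s),\omega_1),\dots,T(p_m(s),\omega_m)\big),$$
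where subscripts on $p(s)$ denote components. For $k=\lfloor nt\rfloor$, define

$$\Gamma(t,p)=\Phi_k(p(0),Z_p)+\Lambda K_0h\int_0^{t_k}|p(s)|^2\,ds.\tag{15}$$

Let $\mathcal B$ consist of $v\mapsto|v|^2$ and the $(4n-3)^m$ products $\prod_r\chi_r(v_r)$, where each $\chi_r$ is one of $1$, $\cos(j\,\cdot)$, $\sin(j\,\cdot)$ with $1\le j\le2n-2$. Store $p(0)$ as a constant state. For each cell $A$ and each $\chi\in\mathcal B$, introduce the state

$$\dot y_{A,\chi}=\mathbf 1_A(t)\,\chi(p(t)),\qquad y_{A,\chi}(0)=0.\tag{16}$$

There are at most $Kn^{m+\ell+1}$ states in all.

**Lemma 5.3.** *The function (15) is convex in $p$ and satisfies $|\Gamma-x_i^{cv}|\le Kh$. For each $k$, it is a globally Lipschitz function of the values of these states at time $t$.*

*Proof.* Let $p=\lambda p'+(1-\lambda)p''$. By Lemma A.2(c),
$$\int_{(0,t_k]\times\Omega}\|Z_p-\lambda Z_{p'}-(1-\lambda)Z_{p''}\|_1\le K_0h\,\lambda(1-\lambda)\int_0^{t_k}|p'-p''|^2.$$
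By Lemma 5.2(a), the first term of (15) violates the convexity inequality by at most $\Lambda$ times the right side. The second term satisfies that inequality with exactly this margin. Hence $\Gamma(t,\cdot)$ is convex.

Lemma A.2(b) gives $\int\|Z_p-p\|_1\le mK_0h$. The error bound now follows from Lemma 5.2(a),(c), Lemma A.1 and $|t-t_k|\le h$.

For a cell $A\subset(0,t_k]$, the measure $\nu_A$ associated with $Z_p$ has density
$$\zeta\mapsto\int_A\prod_{r=1}^m\kappa(\zeta_r-p_r(s))\,ds\qquad\text{on }[-\pi,\pi]^m.$$
Since $\kappa$ has degree $2n-2$, this density is a linear function of the values $y_{A,\chi}(t)$. The last term of (15) is also linear in these values. By Lemma 5.2(b), the states determine $\Gamma$.

If two attainable state vectors are at distance $\delta$, their densities differ by $O(\delta)$ in $L^1$, with a constant that may depend on $n$. The two measures on each cell then have a coupling with off-diagonal mass $O(\delta)$. Realize this coupling by two functions on $A\times\Omega$. Lemma 5.2(a),(b) shows that the values of $\Gamma$ differ by $O(\delta)$. Finally, a real Lipschitz function on a subset of Euclidean space extends to the whole space with the same constant. ∎

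### 5.4. The auxiliary system

*Proof of Theorem 4.2.* Take $\Gamma$ and its states from §5.1 if $N<n^2$, and from §5.3 otherwise. Let $K_1$, depending only on $m,\ell,L,M$, satisfy $|\Gamma-x_i^{cv}|\le K_1h$. Put $\gamma=\Gamma-K_1h$, so that $0\le x_i^{cv}-\gamma\le2K_1h$. Adjoin the equation

$$\dot c_i=n\big(\gamma(t,p)-c_i\big)-M,\qquad c_i(0,p)=\gamma(0,p).\tag{17}$$

By Lemmas 5.1 and 5.3, the result is a causal auxiliary system. Its solution
$$c_i(t,p)=e^{-nt}\gamma(0,p)+\int_0^te^{-n(t-s)}\big(n\gamma(s,p)-M\big)\,ds$$
is continuous, and convex in $p$.

Fix $p$ and let $d=x_i^{cv}-c_i$. By Lemma A.1, $d$ is Lipschitz in $t$, and almost everywhere
$$\dot d+nd=\partial_tx_i^{cv}+M+n(x_i^{cv}-\gamma)\in[0,\,2M+2K_1].$$
Since $0\le d(0)\le2K_1h$, it follows that $0\le d\le2(M+K_1)h$.

The same construction for $-x$ gives $C_i$. The states that record the control are common to all components and both signs, which gives the stated count. ∎

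For finite $N$, the right-hand side of (17) satisfies the inequalities of Definition 4.1. It is not a C-system, because the term $-nc_i$ is concave when $c_i$ is convex.

### 5.5. Implementation

The construction uses evaluations of $F$ and $x_0$ and, in §5.1, integrations over single stages. It does not use the envelopes.

**Proposition 5.1.** *Under Assumption 3.2, the node layers can be chosen so that*
$$\sigma:=\max_j|S_j|\le\min\big\{(Kn)^{3n_x+m},\ \exp(Kn^3\log n)\big\}.$$
*At every attainable auxiliary state and for $0<\delta\le1$, the value of $\Gamma$ is then given to within $\delta$ by a second-order cone program with at most $Kn^{m+\ell+2}\delta^{-m}\sigma^2$ variables.*

*Proof.* In §5.1, the layers with $j\ge1$ are $h^3$-separated subsets of a ball of radius $K$. They also have at most $|G|^{N+1}$ points. This gives both bounds on $\sigma$, and (9) is a linear program of the stated size.

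In §5.2, one choice of $S_j$ is an $h^2$-net of the ball of radius $Lm+jMh$ about $x_0(0)$. It satisfies (N) and can be taken to have at most $(Kn^2)^{n_x}$ points.

The other choice uses Maurey's sampling argument [21]. The convex hull in (N) has at most $(n+1)^{m+\ell}$ generators, each of norm at most $M$. Given a point of the hull, draw $J=\lceil M^2n^2\rceil$ independent generators with that mean. Their average has mean square error at most $M^2/J\le h^2$. So (N) holds if $S_j$ consists of all points $z+h\bar F$, where $z\in S_{j-1}$ and $\bar F$ is an average of $J$ generators. Then $|S_j|\le|S_{j-1}|(n+1)^{(m+\ell)J}$, which gives the second bound.

To evaluate $\Phi_k$, round $Z_p$ to a grid of spacing $\delta/(\Lambda m)$. This changes the value by at most $\delta$. Each $\nu_A$ now has at most $K\delta^{-m}$ atoms, with masses linear in the states (16). By the proof of Lemma 5.2(b), one variable $a_{e,v}$ per cell and atom suffices. Then (10)–(11) is a second-order cone program of the stated size. ∎

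**Remark 5.1.** Unless $\mathrm P=\mathrm{NP}$, envelopes cannot be approximated within $\varepsilon$ in time polynomial in $n_x$, $N$ and $1/\varepsilon$ together, even for $m=1$. Given a graph on $N-1$ vertices, let $b_j(t)$ be the distance from $t$ to the complement of stage $j$ in $\mathbb R$. With zero initial state, take
$$\dot x_j=b_j(t)p(t)\quad(j<N),\qquad\dot x_N=-\frac{b_N(t)}N\sum_{\text{edges }jk}(x_j-x_k)^2.$$
Assumption 3.2 holds on the unit ball with absolute constants. The value $x_N^{cv}(1,\tfrac12)$ is $-1/(64N^7)$ times the size of a maximum cut, since the minimum of $x_N(1,\cdot)$ is attained at a cut and at its complement.

## 6. SAMPLE PROBLEM

**Example 6.1.** Return to (6). The state $x_1$ is linear in $p$, and its exact range is $[0,t]$. The convex envelope of $-2zv$ on $[0,t]\times[0,1]$ is $-2\min(z,tv)$. With exact state bounds and this envelope, the methods of [1–3] all give
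$$c_2^{\rm old}(t,p)=-2\int_0^t\min\big(x_1(s,p),\,s\,p(s)\big)\,ds.$$
Take three stages with values $0$, $1$, $\tfrac12$. Direct integration and (7) give
$$x_2(1,p)=-\tfrac9{36},\qquad x_2^{cv}(1,p)=-\tfrac{10}{36},\qquad c_2^{\rm old}(1,p)=-\tfrac{14}{36}.$$
The existing relaxations thus leave five times the necessary gap at this control, although their ingredients are exact.

For this example, the moment idea of §5.3 has a closed form. Let $y_j(t)=\int_0^tp(s)^j\,ds$. Formula (7), which extends to all controls by Lemma A.1, reads
$$x_2^{cv}(t,p)=-ty_1+\tfrac12\int_0^t\!\!\int_0^t|p(s)-p(s')|\,ds\,ds'.$$
The Bernstein polynomial $B_d$ of degree $d$ for $|a|$ on $[-1,1]$ is convex and satisfies $|a|\le B_d(a)\le|a|+d^{-1/2}$. Therefore
$$c_2(t,p)=-ty_1+\tfrac12\int_0^t\!\!\int_0^t\big[B_d(p(s)-p(s'))-d^{-1/2}\big]\,ds\,ds'$$
is a convex relaxation within $1/(2\sqrt d)$ of the envelope, for every $N$. Expanding the powers shows that it is a quadratic polynomial in $t,y_1,\dots,y_d$, so it is evaluated by integrating $d$ scalar ODEs.

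## 7. CONCLUSION

Under the regularity assumptions of [1], the contact conditions characterize the auxiliary systems that propagate all continuous relaxations from all starting times. For bounded Lipschitz dynamics, with measurable controls or any number of equal stages, enlarged auxiliary systems yield relaxations arbitrarily close to the envelopes on the whole control set. Their size is bounded independently of the number of stages.

The construction is not claimed to be competitive in practice. Its embedded programs are large, its size is exponential in the number of simultaneous controls, and for purely time-invariant parameters it amounts to gridding. The optimal number of states also remains open. For one measurable control and $\ell=0$, the bounds proved here are $2n_x+O(\varepsilon^{-2})$ in general and $\Omega(\varepsilon^{-1/2})$ for system (6).

## A. SUPPORTING MATERIAL

**Lemma A.1.** *Under Assumption 3.2, for $p,p'\in\mathcal P_N$ and $t,t'\in[0,1]$,*
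$$|x_i^{cv}(t,p)-x_i^{cv}(t',p')|\le M|t-t'|+\Lambda\|p-p'\|.$$

*Proof.* By Gronwall's inequality, $x_i$ itself satisfies this estimate. The bound in $t$ is uniform in $p$, so it passes to the envelope.

For the bound in $p$, define an affine map $\Theta:\mathcal P_N\to\mathcal P_N$, separately at each time and in each component, by
$$\Theta q=\begin{cases}q+(1-q)\dfrac{p'-p}{1-p},&p'>p,\\[2mm] q\,p'/p,&p'<p,\\[1mm] q,&p'=p.\end{cases}$$
Then $\Theta p=p'$. Each entry of $\Theta q-q$ has a sign independent of $q$, so $q\mapsto\|\Theta q-q\|$ is affine. Consequently
$$q\mapsto x_i^{cv}(t,\Theta q)-\Lambda\|\Theta q-q\|$$
is convex. It lies below $x_i(t,\cdot)$, and hence below $x_i^{cv}(t,\cdot)$. Evaluate at $q=p$, and then exchange $p$ and $p'$. ∎

**Lemma A.2.** *There is an absolute constant $K_0$ with the following property. For each $n\ge2$ there are a positive trigonometric polynomial $\kappa$ of degree $2n-2$ and a continuous map $T:[0,1]\times(0,1)\to[-\pi,\pi]$ such that, for $\omega$ uniform on $(0,1)$:*

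*(a) $T(a,\omega)$ has density $\kappa(\cdot-a)$ on $[-\pi,\pi]$;*

*(b) $\mathbb E|T(a,\omega)-a|\le K_0/n$;*

*(c) if $a=\lambda a'+(1-\lambda)a''$ with $\lambda\in[0,1]$, then*
$$\mathbb E\big|T(a,\omega)-\lambda T(a',\omega)-(1-\lambda)T(a'',\omega)\big|\le\frac{K_0}n\lambda(1-\lambda)|a'-a''|^2.$$

*Proof.* The Jackson kernel
$$J_n(z)=\frac3{2\pi n(2n^2+1)}\Big(\frac{\sin(nz/2)}{\sin(z/2)}\Big)^4$$
is an even nonnegative trigonometric polynomial of degree $2n-2$. It has integral one over a period, and $\int_{-\pi}^\pi|z|J_n(z)\,dz=O(1/n)$ [16, Ch. 7]. Put
$$\kappa=\frac{J_n+n^{-3}}{1+2\pi n^{-3}}\ge\frac1{2n^3},$$
and define $T$ by $\int_{-\pi}^{T(a,\omega)}\kappa(z-a)\,dz=\omega$. Then $T$ is smooth and (a) holds.

The variable $V=T-a$ has density $\kappa$ on $[-\pi-a,\pi-a]$. On $[-\pi-1,-\pi]$ we have $|z|\le2|z+2\pi|$. By periodicity,
$$\mathbb E|V|\le2\int_{-\pi}^\pi|z|\kappa(z)\,dz=O(1/n),$$
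which is (b).

Let $\beta(a)=\kappa(\pi+a)$. Since $\sin(z/2)$ is bounded away from zero on $[\pi,\pi+1]$, we have $\beta=O(n^{-3})$ and $\beta'=O(n^{-2})$. Differentiating $\int_{-\pi-a}^V\kappa=\omega$ gives
$$\partial_aV=-\frac{\beta}{\kappa(V)},\qquad\partial_a^2T=-\frac{\beta'}{\kappa(V)}-\frac{\beta^2\kappa'(V)}{\kappa(V)^3}.$$
Therefore
$$\mathbb E|\partial_a^2T|\le2\pi|\beta'|+\beta^2\int_{-\pi}^\pi\frac{|\kappa'|}{\kappa^2}.$$
The last integral is the total variation of $1/\kappa$ over a period. Since $\kappa'$ has at most $4n-4$ zeros in a period and $0<1/\kappa\le2n^3$, it is at most $8n^4$. Hence $\mathbb E|\partial_a^2T|=O(n^{-2})$, uniformly in $a$.

Up to sign, the interpolation error in (c) is the integral of $\partial_a^2T$ against a nonnegative kernel of mass $\tfrac12\lambda(1-\lambda)|a'-a''|^2$. Taking absolute values and expectations proves (c). ∎

## REFERENCES

1. Scott JK, Chachuat B, Barton PI. Nonlinear convex and concave relaxations for the solutions of parametric ODEs. *Optim. Control Appl. Meth.* 2013; **34**:145–163.
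2. Scott JK, Barton PI. Improved relaxations for the parametric solutions of ODEs using differential inequalities. *J. Glob. Optim.* 2013; **57**:143–176.
3. Song Y, Khan KA. Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations. *Math. Program.* 2022; **196**:521–565.
4. Ye J, Scott JK. Modification and improved implementation of the RPD method for computing state relaxations for global dynamic optimization. *J. Glob. Optim.* 2024.
5. Scott JK, Barton PI. Convex relaxations for nonconvex optimal control problems. *Proc. 50th IEEE Conference on Decision and Control*, 2011.
6. Schaber SD, Scott JK, Barton PI. Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs. *J. Glob. Optim.* 2019; **73**:113–151.
7. Papamichail I, Adjiman CS. A rigorous global optimization algorithm for problems with ordinary differential equations. *J. Glob. Optim.* 2002; **24**:1–33.
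8. Sahlodin AM, Chachuat B. Convex/concave relaxations of parametric ODEs using Taylor models. *Comput. Chem. Eng.* 2011; **35**:844–857.
9. Volkmann P. Über die Invarianz konvexer Mengen und Differentialungleichungen in einem normierten Raume. *Math. Ann.* 1973; **203**:201–210.
10. Keller-Ressel M, Mayerhofer E, Smirnov AG. On convexity of solutions of ordinary differential equations. *J. Math. Anal. Appl.* 2010; arXiv:0910.2195.
11. Warga J. *Optimal Control of Differential and Functional Equations*. Academic Press: New York, 1972.
12. Kushner HJ, Dupuis P. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Second edn., Springer: New York, 2001.
13. Lasserre JB, Henrion D, Prieur C, Trélat E. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 2008; **47**:1643–1666.
14. Bienstock D, Muñoz G. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 2018; **28**:1121–1150.
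15. Houska B, Chachuat B. Global optimization in Hilbert space. *Math. Program.* 2019; **173**:221–249.
16. DeVore RA, Lorentz GG. *Constructive Approximation*. Springer: Berlin, 1993.
17. Shvedov AS. Coconvex approximation of functions of several variables by polynomials. *Math. USSR-Sb.* 1982; **43**:515–526.
18. DeVore RA, Howard R, Micchelli C. Optimal nonlinear approximation. *Manuscripta Math.* 1989; **63**:469–478.
19. Rockafellar RT. *Convex Analysis*. Princeton University Press: Princeton, 1970.
20. Lovász L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer: Berlin, 1983; 235–257.
21. Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V, École Polytechnique.
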